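# How Much Can Control Help the Model You Return? A Sharp Error–Energy Trade-off for SGD on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Au and Block treat training as a control problem: add an input to SGD so that the returned iterate average is accurate, and pay for the squared size of that input, its *energy*. They solve a quadratic model and approximate the solution by PACE, which pulls the weights toward their exponential moving average (EMA). We find the minimax value of the corresponding problem for the excess loss of the EMA, over convex Lipschitz losses with noisy gradients in unrestricted dimension. Take a known horizon $T$, the standard learning rate, and an EMA rate $\beta\ge(\log T)^4/T$. In natural units, and up to an additive $O(\log\log T)$, the value with energy penalty $\lambda$ is $\frac{\lambda}{1+4\lambda}\log(\beta T)$. With bounded gradients and energy budget $B$, the least error is $\frac14(\sqrt{\log(\beta T)}-\sqrt B)_+^2$, to the same accuracy. The lower bounds hold for all controllers and use noise that depends on time or on position. They are attained by a pullback whose gain grows as the horizon approaches. For fixed $\beta$, the optimal $T^{-1/2}$ rate costs energy $\Theta(\log T)$, whereas learning rate schedules and constant-gain pullbacks need at least $T/\mathrm{polylog}(T)$.

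## 1 Introduction

Training pipelines often return an EMA of their iterates. Au and Block [1] take this averaging rule as given and ask how training should change to suit it. They add a control to SGD and minimize the error of the returned average plus a quadratic penalty on the control. For a flat average and a quadratic loss, they solve this problem exactly. Several approximations then give PACE, a pullback toward the EMA.

For general convex losses, their theory bounds how much a pullback can hurt. It leaves open whether a pullback is the right intervention, and whether any intervention of modest size helps. This suggests a question: *on convex losses, how much can a given amount of control improve the returned model?*

We answer it with the exact leading constant. Let $\eta=D/(V\sqrt T)$ be the standard learning rate, where $D$ bounds the initial distance to a minimizer and $V$ is the scale of the stochastic gradients. We measure excess loss in units of $\eta V^2$ and energy in units of $\eta^2V^2$, the squared length of one gradient step. Constant error then means the optimal rate $DV/\sqrt T$. Let $L=\log(\beta T)$, and assume $\beta T\ge\log^4T$.

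**Theorem 1** (Informal version of Theorems 3 and 4). *Over convex Lipschitz losses with unbiased, bounded-variance gradients in unrestricted dimension, the minimax value of error plus $\lambda$ times energy at a known horizon is*
$$\frac{\lambda}{1+4\lambda}\,L\pm O(\log\log T).$$
*For bounded gradients, the minimax error with energy at most $B$ is*
$$\tfrac14\big(\sqrt L-\sqrt B\big)_+^2\pm O(\log\log T).$$
*Both values are attained by pulling the iterate toward a running average.*

A pullback is therefore minimax optimal to this accuracy, even among controllers that are told the loss. Its gain is roughly inversely proportional to the remaining time. The derivation of PACE drops the dependence on the remaining time by assuming $t\ll T$. Our second result shows that this dependence is necessary.

**Theorem 2** (Informal version of Proposition 1 and Theorem 5). *In the same setting with $\beta$ fixed, a pullback reaches the optimal rate with energy $O(\log T)$. Energy at least $T/\mathrm{polylog}(T)$ is needed by any learning rate schedule, by any constant-gain pullback toward the EMA, and by any controller that reaches this rate at all times in $[T/2,T]$.*

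**Related work.** We review the closest results here and state ours formally in Section 2.

**The last iterate of SGD.** The last iterate, which is the case $\beta=1$, loses a logarithm with standard step sizes [8, 12]. Horizon-dependent decay removes it [6, 9, 11]. Zamani and Glineur [14] found the exact constant-step worst case for deterministic subgradients. Grimmer and Shen [7] and Condat and Richtárik [4] found exact worst cases for broad classes of predetermined schedules in smooth and proximal SGD. All three exhibit the term $\frac14\log T$, which is the point $B=0$, $\beta=1$ of our curve. Kornowski and Shamir [10] rule out the optimal rate for horizon-free schedules. These lower bounds concern step sizes. Ours cover arbitrary adaptive changes to the update, including Lookahead [15] and anytime conversions [5], and restrict only their energy.

**Comparison to similar techniques.** Our basic hard instance is a version of the separable instances in [4, 7], with slopes like those in [8]. Using the iterate as a clock for the noise appears in Beretta et al. [2], and hiding directions in high dimension is standard [3, 13]. What we add is the cost of steering these instances, including the cost of turning the clock back. Our upper bounds build on the moving reference point of [14], used for stochastic gradients in [11]. There it is a proof device. Here the controller computes such a point and pulls toward it. The gain resembles the drift of a Brownian bridge, as does the zero-curvature controller in the appendix of [1] when the penalty is small.

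**Notation.** We write $\theta(j)$ for a coordinate, $\mathbf e_j$ for a basis vector, $x_+=\max\{x,0\}$, and $H_n=\sum_{i=1}^n1/i$. The symbol $\nabla F$ denotes a subgradient, and $\mathbb E_k$ conditions on the history before the gradient $g_k$ is drawn. Constants in $O(\cdot)$ are absolute.

## 2 Lower Bounds and Matching Guarantees

### 2.1 Formal Problem Setup

An *instance* consists of a convex $G$-Lipschitz loss $F:\mathbb R^d\to\mathbb R$, a point $\theta_0$ within distance $D$ of a minimizer $\mu^\star$, and a gradient oracle with
$$\mathbb E_k[g_k]=\nabla F(\theta_k),\qquad \mathbb E_k\|g_k-\nabla F(\theta_k)\|^2\le\sigma^2 .$$
These are the assumptions of [1, Theorem 3]. We fix $D$ and $V$, and take worst cases over all $d$ and all $G,\sigma$ with $G^2+\sigma^2\le V^2$. An instance is *bounded* if $\|g_k\|\le V$ always.

A *controller* chooses $u_k$ as any measurable function of $g_0,\dots,g_k$, the problem parameters, and a private random seed. The iterates and the returned model are
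$$\theta_{k+1}=\theta_k-\eta g_k+u_k,\qquad \hat\theta_k=(1-\beta_k)\hat\theta_{k-1}+\beta_k\theta_k,\qquad\hat\theta_0=\theta_0 .$$
We allow both averaging rules of [1]: a constant $\beta_k\in(0,1]$, or $\beta_k=(1+k)^{-\kappa}$ with $\kappa\in(0,1)$. Put $\beta=\beta_T$ and $L=\log(\beta T)$. **Throughout, $T$ exceeds an absolute constant and $\beta T\ge\log^4T$.**

The error, the energy and the objective are
$$\mathrm{Err}_t=\frac{\mathbb E[F(\hat\theta_t)-F(\mu^\star)]}{\eta V^2},\qquad \mathcal E=\frac{\mathbb E\sum_{k<T}\|u_k\|^2}{\eta^2V^2},\qquad J_T=\mathrm{Err}_T+\lambda\mathcal E .$$
This is the objective of [1] in discrete time, with the EMA in place of the flat average and excess loss in place of squared distance. Let $\rho=D^2/(\eta^2V^2T)$, so that $\rho=1$ at the standard learning rate.

By rescaling and shifting, we assume from now on that $\eta=V=1$ and $F(\mu^\star)=0$. To a penalty $\lambda$ we associate
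$$v=\frac1{1+4\lambda},\qquad \psi=\lambda v=\frac{1-v}4 .\tag{1}$$

### 2.2 A Lower Bound for Every Control Strategy

**Theorem 3.** *Let $\lambda>0$. The bound*
$$J_T\ge\frac{\lambda}{1+4\lambda}L-O(\log\log T)$$
*holds in each of the following senses, on bounded instances with $\theta_0=\mu^\star$.*

*(a) It holds for every controller on a single instance of dimension $T$, whose noise depends on time but not on position.*

*(b) For every controller, it holds on some instance of dimension $5T^7$ with a stationary oracle: $g_k=g(\theta_k,\zeta_k)$ for a fixed map $g$ and i.i.d. signs $\zeta_k$.*

*Consequently, a controller with $\mathcal E\le B$ on all bounded instances has worst-case error at least $\frac14(\sqrt L-\sqrt B)_+^2-O(\log\log T)$ on that class.*

The proof is in Appendix B. With $n$ steps left, the noise kicks a fresh coordinate on which the loss has slope of order $1/n$. Leaving the kick alone costs error of order $1/n$, and undoing it costs energy of order $1/n$. The best compromise costs $\psi/n$.

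In (a), the controller may be designed for the instance. In (b), the oracle must read the time from the iterate, so the controller can delay it by erasing recent kicks. We show that a total delay of $S$ steps costs about $\psi H_S$, which cancels what the delay saves.

### 2.3 An Optimal Control Strategy

Set
$$M=\lceil\beta^{-1}\log T\rceil,\qquad N=2M\lceil\log T\rceil,\qquad T_0=\lceil T/2\rceil,\qquad T_1=T-N,$$
and let $n_k=T_1-1-k+M$. Our standing assumption gives $N\le T/4$.

> **Algorithm 1: Pullback with a deadline**
>
> 1. Run SGD for $T_0$ steps, and set $z_{T_0}=T_0^{-1}\sum_{k<T_0}\theta_k$.
> 2. For $T_0\le k<T_1$, choose a strength $v_k\in[0,1]$ before seeing $g_k$, and set
> $$u_k=\frac{2v_k}{2n_k+1+v_k}(z_k-\theta_k),\qquad z_{k+1}=z_k+\frac{1-v_k}{2n_k+1+v_k}(\theta_k-z_k).$$
> 3. Run SGD for the last $N$ steps, and return $\hat\theta_T$.

The gains come from a potential. Define
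$$A_k=1+\frac{\|\theta_k-z_k\|^2}{n_k+1}+\sum_{i=M}^{n_k}\frac1i .$$
This is roughly the energy needed to cancel the present displacement and the noise still to come. The next inequality plays the role that the Riccati equation plays in the quadratic model.

**Lemma 1.** *Let $v_k=v\in(0,1]$, and let $\lambda\ge0$ and $\psi$ correspond to $v$ through (1). On every instance,*
$$\mathbb E_k\big[F(z_{k+1})+\psi A_{k+1}\big]+\lambda\|u_k\|^2\le F(z_k)+\psi A_k .$$
*For $v=0$, this holds with $\psi=1/4$ and no energy term.*

A constant strength thus controls the sum of error and energy. To control them separately, we adapt the strength to the remaining budget:
$$v_k=\sqrt{B_k/A_k},\qquad B_{T_0}=\min\{B,L,A_{T_0}\},\qquad B_{k+1}=\min\{B_k-\|u_k\|^2,\ A_{k+1}\}.\tag{2}$$

**Theorem 4.** *(a) For $\lambda>0$, Algorithm 1 with $v_k=\min\{1/(1+4\lambda),\,1-4/\log T\}$ satisfies, on every instance,*
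$$J_T\le\frac{\lambda}{1+4\lambda}L+O(\log\log T+\rho).$$
*(b) For $B\ge0$, Algorithm 1 with rule (2) satisfies, on every bounded instance, $\sum_k\|u_k\|^2\le B$ almost surely and*
$$\mathrm{Err}_T\le\tfrac14\big(\sqrt L-\sqrt B\big)_+^2+O(\log\log T+\rho).$$

A constant factor more energy also removes the $\log\log T$.

**Proposition 1.** *Run step 1 of Algorithm 1, and then use $u_k=(z_{T_0}-\theta_k)/(T-k+1+\beta^{-1})$ for all $k\ge T_0$. On every instance,*
$$\mathrm{Err}_T\le40(1+\rho),\qquad \mathcal E\le8(1+\rho)\log(1+\beta T).$$

The proofs are in Appendix C. For comparison, [1, Theorem 3] bounds the error of the flat average under a tuned constant-gain pullback by $\frac{\sqrt{2-\beta}}{\beta}DV/\sqrt T$. Proposition 1 gives $80DV/\sqrt T$ for the EMA itself. When $L/\log\log T\to\infty$, Theorem 3 shows that any guarantee of this order at the standard learning rate needs energy $(1-o(1))L$.

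### 2.4 Limits of Learning Rate Decay and Constant Gains

A learning rate schedule $\eta_k$ is the control $u_k=(\eta-\eta_k)g_k$. More generally, a controller has *memory* $R$ if $u_k$ lies in the span of $\{g_i:k-R<i\le k\}$. The coefficients may depend on the whole history, so $R=1$ includes adaptive and random scalar step sizes.

**Theorem 5.** *Suppose a controller has $\mathcal E\le B$ on all bounded instances.*

*(a) If it has memory $R$, then on some bounded instance*
$$\mathrm{Err}_T\ge\tfrac14\min\Big\{L,\ \log\frac{T}{R(1+B)}\Big\}-O(\log\log T).$$
*(b) Whatever its memory, on some bounded instance*
$$\max_{T/2\le t\le T}\mathrm{Err}_t\ge\tfrac14\log\frac{\beta T}{1+B}-O(\log\log T).$$
*(c) If $\beta_k$ is constant and $u_k=\mathbf C(\hat\theta_k-\theta_k)$ for a fixed diagonal $\mathbf C$, possibly tuned to $T$, then the bound in (b) holds for $\mathrm{Err}_T$ on some bounded instance.*

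Part (c) covers the stylized form of PACE. Now fix $\lambda>0$. A controller whose worst-case $J_T$ is at most $L$ has energy at most $L/\lambda$. Hence, for large $T$, schedules and constant-gain pullbacks have worst-case $J_T\ge L/4-O(\log\log T)$. This is the leading term that plain SGD attains with no control.

## 3 Discussion

Pulling toward an average solves the minimax control problem on convex losses, up to lower-order terms. It can undo an old gradient gradually, over all the steps that remain. A learning rate schedule can only shrink that gradient when it arrives, and the quadratic penalty makes this far more expensive.

**Limitations.** As in [1], the base optimizer and the averaging rule are fixed in advance. A user who can return the flat average needs no control to reach the optimal rate. Our results concern worst cases for SGD and do not conflict with the AdamW experiments in [1]. The constants are sharp only when $L$ dominates $\log\log T+\rho$. Algorithm 1 stores one vector besides the iterate and its EMA. We have run no experiments.

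**Future Work.** Our hard instances are dominated by noise whose law depends on time or position. We do not know the trade-off for exact subgradients or for additive i.i.d. noise. In dimension one, the latter causes no logarithmic loss for the last iterate even without control [2].

## References

[1] K. C. Au and A. Block. Training for the model you return: Improving optimization for iterate-averaged language models. arXiv:2606.25086, 2026.

[2] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice. New bounds for the last iterate of the stochastic subgradient method. arXiv:2606.24879, 2026.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[4] L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

[5] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

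[6] A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.

[7] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

[8] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[9] P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.

[10] G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

[11] Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.

[12] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

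[13] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[14] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[15] M. R. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS*, 2019.

## A Technical Preliminaries

We use the facts $L\le\log T\le M$ and $\log(T/M)=L-O(\log\log T)$ throughout. Write $m_k=T-k+\beta^{-1}$. When a proof uses a step at $k=T$, it is a virtual step with an exact subgradient.

Write $\hat\theta_T=\sum_{k=0}^T\omega_k\theta_k$. For $k\ge1$ we have $\omega_k=\beta_k\prod_{i=k+1}^T(1-\beta_i)$. Both averaging rules satisfy $\beta_k^{-1}-\beta_{k-1}^{-1}\le1$, which gives $\omega_1\le\dots\le\omega_T=\beta$.

**Lemma 2.** *For $M\le t\le T$, obtain $\tilde\theta_t$ from $\hat\theta_t$ by moving the weights of $\theta_0,\dots,\theta_{t-M}$ onto $\theta_t$. The moved weight is at most $1/T$, and*
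$$\mathbb E|F(\hat\theta_t)-F(\tilde\theta_t)|\le1+\sqrt{\mathcal E/T}.$$
*The weight $w_k$ of $\theta_k$ in $\tilde\theta_T$ is at most $2/m_k$.*

*Proof.* The moved weight is at most $(1-\beta)^M\le1/T$. Hence $\|\hat\theta_t-\tilde\theta_t\|\le T^{-1}\sum_{k<T}(\|g_k\|+\|u_k\|)$. The display follows from the Lipschitz property and Cauchy–Schwarz. For $k<T$, monotonicity gives $w_k\le\min\{\beta,1/(T-k)\}\le2/m_k$. Finally, $w_T\le\beta+1/T\le2\beta$. ∎

**Lemma 3.** *After step 1 of Algorithm 1,*
$$\sum_{k<T_0}\mathbb EF(\theta_k)\le\frac{(1+\rho)T}2,\qquad \mathbb EF(z_{T_0})\le1+\rho,\qquad \mathbb E\|\theta_{T_0}-z_{T_0}\|^2\le4(1+\rho)T .$$
*Moreover, $\mathbb E(A_{T_0}-L)_+\le18(1+\rho)$.*

*Proof.* An SGD step satisfies $\mathbb E_k\|\theta_{k+1}-\mu^\star\|^2\le\|\theta_k-\mu^\star\|^2-2F(\theta_k)+1$. Summing gives the first bound, and also $\mathbb E\|\theta_k-\mu^\star\|^2\le(1+\rho)T$ for $k\le T_0$. The next two bounds follow by convexity. For the last claim, use $n_{T_0}+1\ge T/4$ and $\sum_{i=M}^{T}1/i\le1+L$. ∎

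The next lemma applies the reference-point method of [14] to the final phase.

**Lemma 4.** *Algorithm 1 satisfies $\mathbb EF(\tilde\theta_T)\le\mathbb E[F(z_{T_1})+A_{T_1}/\log T]+O(\log\log T)$.*

*Proof.* Let $p_k=4/m_k$ and $W_k=\sum_{i>k}w_i$. Starting from $y_{T_1}=z_{T_1}$, define
$$y_{k+1}=(1-\gamma_k)y_k+\gamma_k\theta_k,\qquad \gamma_k=\frac{p_k-w_k}{W_k+p_k}\in[0,1].$$
Then $w_k+W_k\gamma_k=p_k(1-\gamma_k)$. Since $w_k\le p_k/2$ and $W_k\le1$, we have $1-\gamma_k\le(m_k+2)/(m_k+4)$. The inequality $(m+1)(m+2)^2\le m(m+4)^2$ for $m\ge1$ now gives $p_k(1-\gamma_k)^2\le p_{k-1}$.

With $\Delta_k=F(\theta_k)-F(y_k)$, convexity yields
$$w_kF(\theta_k)+W_kF(y_{k+1})\le W_{k-1}F(y_k)+p_k(1-\gamma_k)\Delta_k .$$
Since $\theta_{k+1}-y_{k+1}=(1-\gamma_k)(\theta_k-y_k)-g_k$, it also yields
$$\tfrac{p_k}2\mathbb E_k\|\theta_{k+1}-y_{k+1}\|^2\le\tfrac{p_{k-1}}2\|\theta_k-y_k\|^2-p_k(1-\gamma_k)\Delta_k+\tfrac{p_k}2 .$$
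Add these, sum over $T_1\le k\le T$, and use $W_{T_1-1}=1$ and Jensen's inequality:
$$\mathbb EF(\tilde\theta_T)\le\mathbb EF(z_{T_1})+\tfrac2N\mathbb E\|\theta_{T_1}-z_{T_1}\|^2+2+2\log(1+\beta N).$$
The claim follows because $n_{T_1}+1=M$, $N\ge2M\log T$, and $\beta N=O(\log^2T)$. ∎

## B Proofs of the Lower Bounds

All instances below have $\theta_0=\mu^\star=0$, $\nabla F(0)=0$, and $\sigma^2=1-2/M$. Their subgradients have squared norm at most $\sum_{n>M}(2n)^{-2}\le1/(4M)$, and entries of size at most $1/(2M)$. The noise is zero or $\pm\sigma$ times a basis vector. Thus $\|g_k\|^2\le\frac1{4M}+\frac1M+\sigma^2\le1$, so the instances are bounded.

Let $\zeta_0,\zeta_1,\dots$ be independent uniform signs. Except in Section B.2, we work in $\mathbb R^T$ with coordinates $0,\dots,T-1$ and the oracle
$$g_k=\nabla F(\theta_k)-\sigma\zeta_k\mathbf e_k .\tag{3}$$
Let $\mathcal E_j=\mathbb E\sum_ku_k(j)^2$, so that $\sum_j\mathcal E_j=\mathcal E$.

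**Lemma 5.** *Suppose $\mathcal E<\infty$ and the $j$th entry of $\nabla F$ always has size at most $a_j$. Under (3), for $j+M\le t\le T$,*
$$\mathbb E|\tilde\theta_t(j)|\ge\sigma-a_j(t-j)-\sum_{k=j}^{t-1}\mathbb E|u_k(j)| .$$

*Proof.* For $j<i\le t$, the update gives
$$\zeta_j\theta_i(j)\ge\zeta_j\theta_j(j)+\sigma-a_j(t-j)-\sum_{k=j}^{t-1}|u_k(j)|.$$
The point $\tilde\theta_t$ is an average of such $\theta_i$. Take expectations, noting that $\theta_j$ is independent of $\zeta_j$. ∎

### B.1 Proof of Theorem 3(a) and the Budget Bound

Let $\alpha=(1-v)/2=2\psi$. For every real $y$, completing the square and using $1/(4\lambda)=v/(1-v)$ gives
$$\alpha\sigma\big((1-\alpha)\sigma-y\big)+\lambda y^2\ \ge\ \sigma^2\Big(\alpha(1-\alpha)-\frac{\alpha^2}{4\lambda}\Big)=\psi\sigma^2 .\tag{4}$$
Set $a_j=\alpha\sigma/(T-j)$ for $j<T-M$, and $a_j=0$ otherwise. Take $F(\theta)=\sum_ja_j|\theta(j)|$.

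If $\mathcal E>T$, then $J_T\ge\lambda T\ge\psi L$. So assume $\mathcal E\le T$. Fix $j<T-M$ and put $y=\sum_{k\ge j}\mathbb E|u_k(j)|$. Cauchy–Schwarz gives $\mathcal E_j\ge y^2/(T-j)$. By Lemma 5 and (4),
$$a_j\mathbb E|\tilde\theta_T(j)|+\lambda\mathcal E_j\ge\frac{\psi\sigma^2}{T-j}.$$
Summing and applying Lemma 2 gives $J_T\ge\psi\sigma^2(H_T-H_M)-2=\psi L-O(\log\log T)$.

For the budget bound with $0<B<L$, choose $\lambda$ so that $v=\sqrt{B/L}$. Then $\psi L-\lambda B=\frac14(\sqrt L-\sqrt B)^2$. For $B=0$, let $\lambda\to\infty$. For $B\ge L$, there is nothing to prove. ∎

### B.2 Proof of Theorem 3(b)

Keep the slopes $a_j$, and let $\delta=1/T$ and $d=5T^7$. Draw distinct positions $I_0,\dots,I_{T-1}$ uniformly from the $d$ coordinates. We call $j$ the *label* of $I_j$. Define
$$F(\theta)=\sum_ja_j\big(|\theta(I_j)|-\delta\big)_+,\qquad \pi(\theta)=1+\max\{j:|\theta(I_j)|>\delta\},$$
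with $\max\emptyset=-1$. Choose the subgradient that vanishes on coordinates of size at most $\delta$. The oracle is
$$g(\theta,\zeta)=\nabla F(\theta)-\sigma\zeta\,\mathbf e_{I_{\pi(\theta)}},$$
with no noise if $\pi(\theta)=T$. Thus step $k$ kicks the label $\pi_k=\pi(\theta_k)$.

Let $Z=F(\tilde\theta_T)+\lambda\sum_k\|u_k\|^2$ and $\psi'=\psi(\sigma^2-4\delta)$. We first prove that
$$Z\ge\psi'(H_T-H_M)\quad\text{on every path with }\pi_k\le k\text{ for all }k<T.\tag{5}$$

Call kick $k$ *erased* if $\pi_{k'}\le\pi_k$ for some $k<k'<T$, and let $k'$ be the first such step. Otherwise call it *surviving*, and put $k'=T$. Charge to kick $k$ the energy spent on label $j=\pi_k$ during steps $k,\dots,k'-1$. No other kick hits that label in this interval, so the charges are disjoint. Note that $|\theta_k(I_j)|\le\delta$ and $k'-k\le T-j$. The subgradients therefore move this coordinate by at most $\alpha\sigma$ during the interval. Put $y=\sum_{i=k}^{k'-1}|u_i(I_j)|$.

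*Erased kicks.* Here $|\theta_{k'}(I_j)|\le\delta$, so $y\ge(1-\alpha)\sigma-2\delta>0$. Evaluating (4) at this lower bound gives $\lambda y^2\ge\psi\sigma^2-2\alpha\sigma\delta\ge\psi'$. The charged energy thus contributes at least $\psi'/(k'-k)$ to $Z$.

Every kick $i$ with $k<i<k'$ is also erased, because $\pi_i>\pi_k\ge\pi_{k'}$. So the $r$th erased kick, counted from the end, has $k'-k\le r$. If there are $S$ erased kicks, they contribute at least $\psi'H_S$ in total.

*Surviving kicks.* Suppose $k<T-M$. Then $j<T-M$, and
$$|\tilde\theta_T(I_j)|-\delta\ge(1-\alpha)\sigma-2\delta-y.$$
By (4), the $j$th term of $F$ and the charged energy together contribute at least $\psi'/(T-j)$.

The surviving labels increase strictly, so the $r$th one, counted from zero, is at least $r$. At least $T-S-M$ surviving kicks occur before step $T-M$. They contribute at least $\psi'(H_T-H_{S+M})$, a bound that is trivially true if $S+M\ge T$. Since $H_{S+M}\le H_S+H_M$, this proves (5).

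*The controller cannot guess ahead.* If $\sum_k\|u_k\|^2>T$, then $Z\ge\lambda T$ already satisfies the inequality in (5). Otherwise $\|\theta_k\|\le2T$ for all $k$. So the inequality can fail only if, for some $k<T$,
$$\pi_i\le i\text{ for all }i<k,\qquad\pi_k>k,\qquad\|\theta_k\|\le2T .$$
On this event, $\theta_k$ equals the iterate $\theta_k'$ obtained with the same seed and signs after deleting the labels $j\ge k$ from the instance. Condition on the seed, the signs and $I_0,\dots,I_{k-1}$, which determine $\theta_k'$. If $\|\theta'_k\|\le2T$, at most $4T^4$ of its coordinates exceed $\delta$ in size. Each $I_j$ with $j\ge k$ is uniform on at least $d-T$ positions. A union bound over $j$ and $k$ gives failure probability at most $4T^6/(d-T)\le1/T$.

As $Z\ge0$, some fixed choice of positions has $\mathbb EZ\ge(1-1/T)\psi'(H_T-H_M)$. On that instance, either $\mathcal E>T$ and $J_T\ge\psi L$, or Lemma 2 gives $J_T\ge\mathbb EZ-2$. ∎

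### B.3 Proof of Theorem 5

**(a)** Let $P=\max\{M,\lceil R(1+B)\rceil\}$. The claim is trivial if $P\ge T$, so assume $P<T$, which implies $B<T$. Take $F(\theta)=\sum_ja_j|\theta(j)|$, with $a_j=\sigma/(2(T-j))$ for $j<T-P$ and $a_j=0$ otherwise.

Write $u_k=\sum_ib_ig_i$, where $k-R<i\le k$. Restrict this vector to the at most $R$ coordinates with those indices. Since every $a_j\le\sigma/(2R)$,
$$\|u_k\|\ge\sigma\|b\|-\sqrt R\,\frac{\sigma}{2R}\|b\|_1\ge\frac\sigma2\|b\| .$$
For $k\ge j+R$, it follows that $|u_k(j)|\le a_j\|b\|_1\le\sqrt R\,\|u_k\|/(T-j)$. Treating the first $R$ steps separately, Cauchy–Schwarz gives
$$\sum_{k\ge j}\mathbb E|u_k(j)|\le\sqrt{R\mathcal E_j}+\sqrt{RB/(T-j)} .$$
Apply Lemma 5, multiply by $a_j$, and sum. Using $\sum_{n>P}n^{-2}\le1/P$ and $\sum_{n>P}n^{-3/2}\le2/\sqrt P$, we get
$$\mathbb EF(\tilde\theta_T)\ge\frac{\sigma^2}4(H_T-H_P)-\frac32\sqrt{RB/P}.$$
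Since $RB\le P$, Lemma 2 completes the proof.

**(b)** Let $K=\lceil(1+B)\log T\rceil$ and $P=\lfloor T/(2K)\rfloor$. If $P\le M$, then $\beta T/(1+B)=O(\log^2T)$ and the claim is trivial. Otherwise $B<T$. For $0\le i<K$, put $t_i=T-iP$ and
$$F_i(\theta)=\sum_{n=M+1}^{P}\frac{\sigma}{2n}\,|\theta(t_i-n)|,\qquad F=\max_iF_i .$$
The $F_i$ use disjoint coordinates. Each subgradient of $F$ is a convex combination of subgradients of the $F_i$, so it inherits their bounds on the norm and on each entry. Let $\Lambda=H_P-H_M\le\log T$. Applying Lemma 5 at each deadline $t_i$ gives
$$\sum_i\mathbb EF(\tilde\theta_{t_i})\ge\sum_{i,n}\frac\sigma{2n}\Big(\frac\sigma2-\sqrt{n\,\mathcal E_{t_i-n}}\Big)\ge\frac{\sigma^2}4K\Lambda-\frac12\sqrt{K\Lambda B}.$$
Divide by $K$ and use $\Lambda B\le K$. By Lemma 2, some $t_i\in[T/2,T]$ has $\mathrm{Err}_{t_i}\ge\sigma^2\Lambda/4-3$. Finally, $\Lambda\ge\log\frac{\beta T}{1+B}-O(\log\log T)$.

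**(c)** Let $t$ be the time found in (b). Modify that instance so that it returns the zero subgradient, without noise, for the first $T-t$ steps, and then starts the original oracle. Both $\theta_k$ and $\hat\theta_k$ stay at zero during the delay. The update does not depend on $k$, so the new error at time $T$ equals the old error at time $t$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Lemma 1

Drop the index $k$. Put $s=\theta-z$ and
$$c=\frac{2v}{2n+1+v},\qquad\gamma=\frac{1-v}{2n+1+v},\qquad q=1-c-\gamma=\frac{2n}{2n+1+v}.$$
Then $u=-cs$, and the next displacement is $s^+=qs-g$. With $\Delta=F(\theta)-F(z)$, convexity gives
$$F(z^+)\le F(z)+\gamma\Delta,\qquad\mathbb E_k\|s^+\|^2\le q^2\|s\|^2-2q\Delta+1 .$$
Multiply the second inequality by $\psi/n$ and add it to the first. The terms in $\Delta$ cancel, because $2\psi q/n=\gamma$. The term $\psi/n$ is paid for by the decrease of the harmonic sum in $A$. It remains to compare the coefficients of $\|s\|^2$. Since $\lambda v^2=\psi v$,
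$$\frac{\psi q^2}n+\lambda c^2=\psi\,\frac{4(n+v)}{\big((n+1)+(n+v)\big)^2}\le\frac\psi{n+1}.$$
The same computation applies at $v=0$, without the term $\lambda c^2$. ∎

### C.2 Proof of Theorem 4(a)

The cap on $v_k$ amounts to raising $\lambda$ until $\psi\ge1/\log T$. This does not decrease $J_T$, and it increases $\psi L$ by at most one. So we may assume $\lambda\ge\psi\ge1/\log T$. Summing Lemma 1 and using Lemma 3,
$$\mathbb E[F(z_{T_1})+\psi A_{T_1}]+\lambda\mathcal E\le\psi L+O(1+\rho).$$
In particular, $\mathcal E=O((1+\rho)\log T)$. Lemmas 4 and 2 now give the result. ∎

### C.3 Proof of Theorem 4(b)

For $B=0$, repeat the preceding proof with the case $v=0$ of Lemma 1. Assume $B>0$, and define $U(a,b)=\frac14(\sqrt a-\sqrt b)_+^2$. This function is nondecreasing and $\frac14$-Lipschitz in $a$, and $U(a,\min\{a,b\})=U(a,b)$.

*The budget.* Use the notation of Section C.1, with $A=A_k$, $b=B_k$ and $b'=b-\|u\|^2$. Then $b=v^2A$, and
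$$\|u\|^2=c^2\|s\|^2\le\frac{v^2\|s\|^2}{n(n+1)}\le\frac bn .$$
Hence $B_k$ stays positive, and the total energy is at most $B$.

*One step.* Let $\lambda,\psi$ correspond to the current $v$ through (1). Then $U(A,b)=\psi A-\lambda b$. Expanding the square also shows that
$$\tfrac14\big(\sqrt{A^+}-\sqrt{b'}\big)^2=\psi A^+-\lambda b'+\Gamma,\qquad\Gamma=\frac{\big(v\sqrt{A^+}-\sqrt{b'}\big)^2}{4v}.$$
Lemma 1 therefore gives
$$\mathbb E_k\big[F(z_{k+1})+U(A_{k+1},B_{k+1})\big]\le F(z_k)+U(A_k,B_k)+\mathbb E_k\Gamma .\tag{6}$$

*The remainder.* Let $x=\|s\|/(n+1)$, so that $x^2\le A/n$ and $\|u\|\ge vx$. We have
$$A^+-A=\Big(\frac{q^2}n-\frac1{n+1}\Big)\|s\|^2-\frac{2q}n\langle g,s\rangle+\frac{\|g\|^2-1}n .$$
Here $n/(n+1)^2\le q^2/n\le1/(n+1)$ and $2q/n\le3/(n+1)$. Since $\|g\|\le1$, we obtain $|A^+-A|\le x^2+3x+1/n$. Now use $v\sqrt A=\sqrt b$ and $A\ge\max\{1,b\}$:
$$\begin{aligned}\Gamma&\le\frac v2\big(\sqrt{A^+}-\sqrt A\big)^2+\frac1{2v}\big(\sqrt b-\sqrt{b'}\big)^2\\&\le\frac{3v(x^4+9x^2+n^{-2})}{2A}+\frac{\|u\|^4}{2vb}\\&\le\frac{4A}{n^2}+\frac{14\|u\|^2}{\sqrt{Ab}}\ \le\ \frac{4A}{n^2}+\frac{14\|u\|^2}{\max\{b,\sqrt b\}} .\end{aligned}$$

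*Summation.* Since $0<B_{k+1}\le B_k-\|u_k\|^2$ and $B_{T_0}\le L$,
$$\sum_k\frac{\|u_k\|^2}{\max\{B_k,\sqrt{B_k}\}}\le\int_0^L\frac{db}{\max\{b,\sqrt b\}}=2+\log L .$$
Also $A_k\le8U(A_k,B_k)+2L$, and $\sum_kn_k^{-2}\le2/M\le2/\log T$.

Let $\Phi$ be the maximum of $\mathbb E[F(z_k)+U(A_k,B_k)]$ over $T_0\le k\le T_1$. By Lemma 3, the value at $k=T_0$ is at most $U(L,B)+O(1+\rho)$. Summing (6) yields
$$\Phi\le U(L,B)+O(\log\log T+\rho)+\frac{64\,\Phi}{\log T}.$$
For large $T$, this first gives $\Phi=O(\log T+\rho)$. Substituting back gives $\Phi\le U(L,B)+O(\log\log T+\rho)$. Finally, $\mathbb EA_{T_1}/\log T\le(8\Phi+2L)/\log T=O(1+\rho)$ and $\mathcal E\le L$. Lemmas 4 and 2 complete the proof. ∎

### C.4 Proof of Proposition 1

Let $Q=8(1+\rho)$, $f_k=\mathbb EF(\theta_k)$, and $r_k=\mathbb E\|\theta_k-z_{T_0}\|^2$. For $T_0\le k\le T$, put $q_k=m_k/(m_k+1)\in[\frac12,1]$. Expanding the update and using convexity,
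$$r_{k+1}\le q_k^2r_k-2q_k\big(f_k-\mathbb EF(z_{T_0})\big)+1 .$$
By Lemma 3, this implies
$$f_k+r_{k+1}\le q_k^2r_k+Q/2 .\tag{7}$$
Lemma 3 also gives $r_{T_0}\le QT/2\le Q(m_{T_0}+1)$. Since $q_k^2(m_k+1)=m_k-q_k$, induction with (7) shows that $r_k\le Q(m_k+1)$ for all $k\ge T_0$. Hence
$$\mathcal E\le\sum_{k=T_0}^{T-1}\frac Q{m_k+1}\le Q\log(1+\beta T).$$

Summing (7) gives $\sum_{k=i}^Tf_k\le\frac32Q(m_i+1)$ for $i\ge T_0$. The first phase adds at most $QT/16$, so $\sum_{k=i}^Tf_k\le2Q(m_i+1)$ for every $i$.

Let $\delta_1=\omega_1$ and $\delta_i=\omega_i-\omega_{i-1}\ge0$ for $i\ge2$. Summation by parts gives
$$\sum_{k\ge1}\omega_kf_k=\sum_{i\ge1}\delta_i\sum_{k=i}^Tf_k\le2Q\sum_{i\ge1}\delta_i\big(T-i+1+\beta^{-1}\big)\le4Q .$$
The last step uses $\sum_i\delta_i(T-i+1)\le1$ and $\sum_i\delta_i=\beta$. Lastly, $\omega_0f_0\le Q/16$ because $\omega_0\le1/T$. Jensen's inequality gives $\mathrm{Err}_T\le5Q$. ∎
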